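\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Df}{\mathsf{D}}
\newcommand{\mg}{\mathfrak{m}}
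\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\Big\langle #1\Big\rangle}
\newcommand{\tn}[2]{|#1|^{\wedge}_{#2}}

\title{The $N$-player limit of constrained mean-field control with singular controls: Feasibility, exact penalization and the sharp rate for smooth interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.5in}

\begin{abstract}
We connect mean-field control with singular controls and almost sure state-law constraints to its cooperative $N$-player counterpart, in which the constraints involve the empirical measure and bind every player at all times. We assume bounded Lipschitz coefficients and costs, a smooth dependence on the measure (through a summable family of $C^2$ test functions), and constant directions and positive prices for the singular control. The constraints satisfy an individual and a collective inward pointing condition, and the initial states can be pushed to feasibility. No convexity or ellipticity is needed, and the volatility may be controlled. We prove that both problems are feasible and that their values differ by at most $CN^{-1/2}$ in every dimension. We also bound the distance from the empirical flow of a nearly optimal control to the flows of nearly optimal mean-field controls. The rate is attained, and the theorem fails if either inward pointing condition is dropped.
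\end{abstract}

\section{Introduction}

Mean-field control (MFC) replaces a large population of cooperating agents by one controlled McKean--Vlasov equation. This is justified by the limit theorems of \cite{Lacker,DPT}. Without convexity, rates of convergence are harder to obtain. An algebraic rate was proved in \cite{CDJS}, and the rate $N^{-1/2}$ in \cite{DDJ} for smooth data and nondegenerate additive noise on the torus. We refer to \cite{CDJM} for dimension-dependent rates under degenerate noise, to \cite{Munoz} for the optimal rates with Wasserstein-Lipschitz costs, and to \cite{LT} for path-dependent problems. These works treat regular controls without state constraints.

Much less is known when the controls are singular or the states are constrained. Singular MFC problems are studied at the level of the limit in \cite{DH,ACF}, while \cite{CGL} constructs approximate equilibria for competitive games with singular controls. Constraints on the law are treated in \cite{GPW}. The limit theorem closest to ours is that of Daudin \cite{Daudin}. It concerns regular controls and a constraint on the empirical measure, and its compactness proof gives no rate.

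Bo, Wang and Yu \cite{BWY} introduced MFC problems that combine singular controls with almost sure state-control-law constraints. Their concluding remark leaves open whether such a problem approximates the constrained $N$-player cooperative game. There are two obstacles. Independent copies of an admissible mean-field control violate the $N$-player constraints, and pushing one player back moves the constraints of all the others. In the opposite direction, the $N$-player planner observes the empirical noise and can react to it by making the whole population jump at a time of its choice.

The goal of this paper is to answer the question with the optimal rate, for bounded Lipschitz data with smooth interactions (Assumption~\ref{ass1}) and under inward pointing conditions (Assumption~\ref{ass2}). If $V_N$ and $V$ denote the two values, we prove that
\[
|V_N-V|\le CN^{-1/2}\qquad\text{for all }N\ge1 .
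\]
The costs and the constraint sets may be nonconvex. The volatility may be degenerate and may depend on the state, the law and the control. Constraints that involve the regular control are covered when they admit a Lipschitz retraction (Corollary~\ref{cor:mixed}). We know of no earlier convergence theorem for this class of problems, with or without a rate.

The first contribution is an exact penalization theorem (Theorem~\ref{thm:penalty}). A process that satisfies the dynamics, the constraints and the consistency of its law only approximately can be replaced by an admissible one, at a cost linear in the three errors. The same construction gives feasibility for every $N$ and the upper bound on $V_N$ (Theorem~\ref{thm:upper}). It is in the spirit of neighbouring feasible trajectories \cite{Soner,FR} and of the Lyusternik--Graves iteration \cite{Graves}. Regarding the dynamics as one more constraint follows \cite{BWY}.

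The second contribution is the lower bound on $V_N$ (Theorem~\ref{thm:main}). As in \cite{Munoz}, we compare each realization of the particle system with the mean-field problem, but we do so by duality. Exact penalization attaches a Lagrange multiplier to the realized flow. This decouples the players, as in weakly coupled dynamic programming \cite{AM}, and the gain of the planner becomes an average of Bellman martingales of the kind used in \cite{Rogers}. Since the flow and the multiplier anticipate the noise, the martingales must be bounded uniformly, which we do by chaining \cite{Dudley} with a quadratic offset \cite{RS}. Singular controls create a specific difficulty here: the flows and multipliers have only bounded variation, so they are not totally bounded in the uniform norm. We show that the value functions depend on the order of the jumps but hardly on their exact times. This removes all logarithmic losses.

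The third contribution concerns sharpness. We show that the rate is attained with both signs. Without the collective condition, every $N$-player problem can be infeasible although the MFC problem is strictly feasible. Without the individual condition, the convergence can be slower than any prescribed power of $N$.

Section~\ref{sec:form} formulates the problems and the assumptions. Section~\ref{sec:repair} proves feasibility, exact penalization and the upper bound. Section~\ref{sec:lower} proves the main theorem. Section~\ref{sec:ex} contains the examples and an application to interbank reserves. Two auxiliary proofs are given in the Appendix.

\medskip
{\small\noindent{\bf Notations.}
\begin{center}
\begin{tabular}{ll}
$\Pc$, $\mu(h)$ & Probability measures on $\R^n$ with the weak topology; $\int h\,\dd\mu$\\
$|z|$ for $z\in\R^k_+$ & Sum of the coordinates of $z$\\
$\tn{x}{t}$ & $1\wedge\sup_{s\le t}|x_s|$\\
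$\av{Z}$ & $\frac1N\sum_{i=1}^N Z^i$ if $N<\infty$, and $\E[Z]$ if $N=\infty$\\
$\|Z\|$ & $(\E\av{|Z|^2})^{1/2}$\\
$C$ & A constant independent of $N$, of the controls and of time grids
\end{tabular}
\end{center}}

\section{Problem Formulation}\label{sec:form}

\subsection{The constrained MFC and $N$-player problems}

Fix $T>0$, an initial law $\mu_\circ\in\Pc$, a nonempty closed subset $U$ of a Euclidean space, a matrix $G\in\R^{n\times k}$ and a price vector $c\in(0,\infty)^k$. After rescaling the columns of $G$, we take $c=(1,\dots,1)$. We use the weak formulation, so the stochastic basis, which satisfies the usual conditions, is part of the control. A regular control $\alpha$ is a progressive $U$-valued process. A singular control $\zeta$ is an adapted, c\`adl\`ag, nondecreasing $\R_+^k$-valued process with $\zeta_{0-}=0$ and $\E|\zeta_T|<\infty$. We call $|\zeta_T|$ its \emph{fuel}.

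We treat all population sizes $N\in\mathbb N\cup\{\infty\}$ together. If $N<\infty$, there are i.i.d.\ $\F_0$-measurable states $\xi^i\sim\mu_\circ$, a Brownian motion $(W^1,\dots,W^N)$ and controls $(\alpha^i,\zeta^i)$ adapted to the common filtration. We put $\mu_t=\frac1N\sum_i\delta_{X^i_t}$ and usually omit the index $i$. If $N=\infty$, there is one player and $\mu_t=\Law(X_t)$. The population $X$ is \emph{admissible} if, almost surely, every player satisfies
\begin{gather}
X_t=\xi+\int_0^tb(X_s,\mu_s,\alpha_s)\dd s+\int_0^t\sigma(X_s,\mu_s,\alpha_s)\dd W_s+G\zeta_t,\label{eq:sde}\\
\phi(X_t,\mu_t)\ge0,\qquad\psi(\mu_t)\ge0\label{eq:con}
\end{gather}
for all $t\in[0,T]$. The functions $\phi,\psi$ are real valued; several constraints are combined by taking their minimum. For a $\Pc$-valued process $\nu$, set
\[
J_\nu(X):=\E\Av{\int_0^Tf(X_t,\nu_t,\alpha_t)\dd t+|\zeta_T|+g(X_T,\nu_T)},\qquad J(X):=J_\mu(X).
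\]
Let $V_N$ be the infimum of $J$ over admissible populations of size $N$, with $\inf\varnothing=+\infty$, and let $V:=V_\infty$. For deterministic $\nu$ we also define
\begin{equation}\label{eq:Vnu}
\V(\nu):=\inf\Big\{J(X)+\int_0^Td(\Law(X_t),\nu_t)\dd t;\ X\text{ admissible with }N=\infty\Big\}\ \ge V,
\end{equation}
where $d$ is the pseudometric introduced next.

\subsection{Standing assumptions}

\begin{ass}\label{ass1}
There is $M\ge1$ such that the following hold.
\begin{itemize}
\item[\rm(A1)] $h=(h_l)_{l\ge1}$ is a sequence in $C_b^2(\R^n)$ whose norms $a_l:=\|h_l\|_\infty+\|\nabla h_l\|_\infty+\|\nabla^2h_l\|_\infty$ are nonincreasing, with $\sum_la_l\le M$. We set $d(\mu,\nu):=\sup_l|\mu(h_l)-\nu(h_l)|$.
\item[\rm(A2)] The maps $b,\sigma,f,g$ are bounded by $M$, and $b,\sigma,f$ are continuous in $u$. The maps $b,\sigma,f,g,\phi,\psi$ are $M$-Lipschitz for $|x-x'|+d(\mu,\mu')$, uniformly in $u$.
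\end{itemize}
\end{ass}

This covers interactions through finitely many $C_b^2$ moments. By Fourier expansion, it also covers interactions through sufficiently smooth kernels that are periodic or compactly supported in the integration variable. Note that $a_l\le M/l$ and $d\le2M$.

Let $\Cc:=G\R^k_+$ be the cone of available displacements, and let $\Cc_0:=\Cc\cap(-\Cc)$ be the subspace of reversible ones. A \emph{push field} is a map $v:\R^n\times\Pc\to e+\Cc_0$, for some fixed $e\in\Cc$, that is bounded by $M$ and $M$-Lipschitz. Constant directions in $\Cc$ are examples. For two-sided controls ($\Cc=\Cc_0$), so is every bounded Lipschitz $\Cc$-valued field, after enlarging $M$. The \emph{margin} of $\mu$ is
\[
\mg(\mu):=\psi(\mu)\wedge\inf\{\phi(x,\mu);\ x\in\operatorname{supp}\mu\}.
\]

\begin{ass}\label{ass2}
There are $\delta\in(0,1)$ and push fields $v^0,v^1$ such that, for all $\lambda\in[0,\delta]$:
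\begin{itemize}
\item[\rm(B1)] (Individual condition.) If $\phi(x,\mu)\ge-\delta$ and $|v-v^0(x,\mu)|\le\delta$, then
\[\phi(x+\lambda v,\mu)\ge\min\{\phi(x,\mu),0\}+\lambda.\]
\item[\rm(B2)] (Collective condition.) If $X\sim\mu$ with $\mg(\mu)\ge-\delta$, and $v$ is a random vector with $|v-v^1(X,\mu)|\le\delta$ a.s., then
\[\mg(\Law(X+\lambda v))\ge\min\{\mg(\mu),0\}+\lambda.\]
\item[\rm(B3)] (Initial states.) There is a bounded Borel map $z_\circ:\R^n\to\R_+^k$ such that $\mg(\Law(X+Gz_\circ(X)))\ge0$ for every random vector $X$ with values in $\operatorname{supp}\mu_\circ$.
\end{itemize}
\end{ass}

Condition (B1) says that one player can move inward while the others stay put. Condition (B2) says that all players can do so together. Condition (B3) holds with $z_\circ=0$ if $\mu_\circ$ is a Dirac mass with nonnegative margin. Both assumptions are in force throughout Sections~\ref{sec:repair} and~\ref{sec:lower}.

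\section{Feasibility and Exact Penalization}\label{sec:repair}

\subsection{Trial trajectories and their repair}

A \emph{flow} is an adapted c\`adl\`ag $\Pc$-valued process.

\begin{definition}
A trial trajectory is a process $X=\xi+I+G\zeta$ together with a regular control $\alpha$. Here $\zeta$ is a singular control and $I=\int_0^\cdot\beta_s\dd s+\int_0^\cdot\Sigma_s\dd W_s$, with $\beta,\Sigma$ progressive and bounded by $M$. Its defect relative to a flow $\nu$ is
\[
\Df_t:=\tn{\phi^-(X,\nu)}{t}+\Big(\int_0^t|(\beta_s,\Sigma_s)-(b,\sigma)(X_s,\nu_s,\alpha_s)|^2\dd s\Big)^{1/2}.
\]
It is called a $\nu$-solution if $\Df_T=0$ a.s.
\end{definition}

Two populations on the same basis satisfy
\begin{equation}\label{eq:d}
d(\mu_t,\mu'_s)\le2M\av{1\wedge|X_t-X'_s|}.
\end{equation}
Put $\rho:=\delta/(4M^2)$. For a c\`adl\`ag path $x$, let $O^{r}_{[s,t]}(x)$ be the largest number of nonoverlapping subintervals of $[s,t]$ at whose endpoints the values of $x$ are at distance at least $r$. We omit $r$ if $r=\rho$, and the interval if it is $[0,T]$. For a trial trajectory and a stopping time $\tau$,
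\begin{equation}\label{eq:osc}
\E[O^r_{[\tau,T]}(I)^2\,|\,\F_\tau]\le C_r,\qquad O^r_{[s,t]}(X)\le O^{r/2}_{[s,t]}(I)+C_r|\zeta_t-\zeta_s|.
\end{equation}
The first bound holds because, with conditional probability at least $1/2$, the process $I$ needs a fixed positive time to move by $r/2$. By \eqref{eq:d}, $O(\mu)\le C\av{O^{\rho/(4M)}(X)}$. Hence
\begin{equation}\label{eq:osc2}
\|O(X)\|+\|O(\mu)\|\le C(1+\|\zeta_T\|),\qquad\E[O(\mu)]\le C(1+\E\av{|\zeta_T|}).
\end{equation}

To \emph{sample} a push field $v$ along $(X,\nu)$, we update at time $0$ and then each time $X$ or $\nu$ is at distance at least $\rho$ from its value at the preceding update. Let $\hat v_t$ be the value of $v(X,\nu)$ at the last update, and let $Q_t$ count the updates in $(0,t]$. Then $|\hat v_t-v(X_t,\nu_t)|\le2M\rho$ and $Q_T\le O(X)+O(\nu)$. For every nondecreasing adapted c\`adl\`ag $\Lambda\ge0$, there is a nondecreasing adapted c\`adl\`ag $\R^k_+$-valued $\eta$ with
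\begin{equation}\label{eq:push}
\Lambda_t\hat v_t=G\eta_t,\qquad|\eta_t|\le C\Big(\Lambda_t+\int_0^t\Lambda_s\dd Q_s\Big).
\end{equation}
To see this, write $\Lambda\hat v=\Lambda e+\Lambda(\hat v-e)$ and take the Jordan decomposition of the second term in a basis of $\Cc_0$.

We first need controls to fall back on when a violation is large. The proof is in the Appendix.

\begin{lemma}\label{lem:safe}
Fix a stopping time $\tau$ and the regular controls.
\begin{itemize}
\item[\rm(i)] Let $\nu$ be a flow and let $(x,\mu')$ be $\F_\tau$-measurable with $\phi(x,\mu')\ge0$. There is a $\nu$-solution on $[\tau,T]$, started from $x$ at $\tau-$, with fuel at most $C(1+O(\nu)+O_{[\tau,T]}(\tilde I))$, where $\tilde I$ is its It\^o part.
\item[\rm(ii)] Let $N<\infty$. Every $\F_\tau$-measurable configuration with nonnegative margin has a continuation on $[\tau,T]$ that obeys the dynamics \eqref{eq:sde} and the constraints \eqref{eq:con}. Each player uses fuel at most $\Gamma$, where $\E[\Gamma^2|\F_\tau]\le CN$.
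\end{itemize}
\end{lemma}

Next we repair one player while the flow is frozen.

\begin{lemma}\label{lem:frozen}
Let $\nu$ be a flow with $\E[O(\nu)]<\infty$, let $X$ be a trial trajectory, and let $\tau_0$ be a stopping time, possibly infinite. There are a nondecreasing adapted process $\Lambda$ and a $\nu$-solution $\tilde X$, with the same regular control, such that
\begin{equation}\label{eq:fr1}
\E[\Lambda_t^p]\le C\E[\Df_t^p]\quad(p=1,2),\qquad\tn{\tilde X-X}{t}\le C\Lambda_t+\mathbf 1_{\{\tau_0\le t\}}.
\end{equation}
Moreover, with $\tau:=\tau_0\wedge\inf\{t;\Lambda_t\ge\rho\}$ and $Q$ counting the updates along $(X,\nu)$,
\begin{equation}\label{eq:fr2}
\begin{aligned}
|\tilde\zeta_t-\zeta_t|&\le C\Big(\Lambda_t+\int_0^t\Lambda_s\dd Q_s\Big)&&\text{for }t<\tau,\\
|\tilde\zeta_T-\tilde\zeta_{\tau-}|&\le C\big(1+O(\nu)+O_{[\tau,T]}(\tilde I)\big)&&\text{on }\{\tau\le T\}.
\end{aligned}
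\end{equation}
\end{lemma}

\begin{proof}
Sample $v^0$ along $(X,\nu)$ and solve the Lipschitz path-dependent equation
\begin{gather*}
R_t=\int_0^t(b(\tilde X_s,\nu_s,\alpha_s)-\beta_s)\dd s+\int_0^t(\sigma(\tilde X_s,\nu_s,\alpha_s)-\Sigma_s)\dd W_s,\\
\tilde X_t:=X_t+R_t+\Lambda_t\hat v_t,\qquad\Lambda_t:=\tn{\phi^-(X,\nu)}{t}+M\sup_{s\le t}|R_s|.
\end{gather*}
Since $|\tilde X-X|\le C\Lambda$, the BDG inequality gives $\E[\Lambda_t^p]\le C\E[\Df_t^p]+C\E[(\int_0^t\Lambda_s^2\dd s)^{p/2}]$. For $p=1$ we use $(\int_0^t\Lambda_s^2\dd s)^{1/2}\le\epsilon\Lambda_t+\epsilon^{-1}\int_0^t\Lambda_s\dd s$ with a small $\epsilon$. Gronwall's lemma then gives the moment bounds.

For $t<\tau$, the point $x=X_t+R_t$ satisfies $\phi(x,\nu_t)\ge-\Lambda_t\ge-\delta$ and $|\hat v_t-v^0(x,\nu_t)|\le3M\rho\le\delta$. By (B1), $\phi(\tilde X_t,\nu_t)\ge0$. By \eqref{eq:push}, $\tilde X$ is a $\nu$-solution on $[0,\tau)$ with $\tilde\zeta=\zeta+\eta$. On $[\tau,T]$ we redefine it by Lemma~\ref{lem:safe}(i). This applies to $(\tilde X_{\tau-},\nu_{\tau-})$ if $\tau>0$, and after the push $z_\circ(\xi)$ if $\tau=0$. The remaining bounds follow, because $\mathbf 1_{\{\tau\le t\}}\le\mathbf 1_{\{\tau_0\le t\}}+\Lambda_t/\rho$.
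\end{proof}

We now make the frozen flow agree with the flow of the population.

\begin{lemma}\label{lem:pop}
There is $\epsilon_0>0$ with the following property. Let $\nu$ be a flow with $\psi(\nu)\ge0$, and let $X$ be a population of $\nu$-solutions with $\|\zeta_T\|<\infty$. Set
\[
\epsilon_t:=\sup_{s\le t}d(\mu_s,\nu_s),\qquad\epsilon:=\|\epsilon_T\|,\qquad Z:=1+\|\zeta_T\|+\sqrt N\epsilon,
\]
where the last term is omitted if $N=\infty$. If $N=\infty$, assume also that $\nu$ is deterministic and $\epsilon\le\epsilon_0$. Then there is an admissible population $\bar X$ with
\[
J(\bar X)+\E\Big[\sup_td(\bar\mu_t,\nu_t)\Big]\le J_\nu(X)+C\epsilon Z .
\]
\end{lemma}

\begin{proof}
We describe one round of an iteration. The regular controls never change.

\emph{Collective step.} We have $\mg(\mu_t)\ge-M\epsilon_t$. Sample $v^1$ along $(X,\mu)$, let $\tau:=\inf\{t;M\epsilon_t\ge\delta\}$, and put $X'_t:=X_t+M\epsilon_t\hat v_t$ for $t<\tau$. By (B2), the flow $\nu'$ of $X'$ has nonnegative margin before $\tau$. For $N<\infty$, (B2) is applied here for each $(t,\omega)$ on the uniform probability space $\{1,\dots,N\}$.

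If $N=\infty$ and $M\epsilon<\delta$, then $\tau=\infty$. If $N<\infty$, we continue from $\tau$ by Lemma~\ref{lem:safe}(ii), using (B3) first if $\tau=0$. Note that $\Pb(\tau\le T)\le C\epsilon^2$. In both cases $X'$ consists of trial trajectories, $\mg(\nu'_t)\ge0$ for all $t$, and
\[
|\zeta'_T|\le|\zeta_T|+C\epsilon_T(1+Q_T)+(C+\Gamma)\mathbf 1_{\{\tau\le T\}}.
\]
Before $\tau$ we have $|X'_t-X_t|+d(\nu'_t,\nu_t)\le C\epsilon_t$, and after $\tau$ the dynamics are exact. So the defect of $X'$ relative to $\nu'$ satisfies $\Df_t^2\le C\int_0^t\epsilon_s^2\dd s$.

\emph{Individual step.} Apply Lemma~\ref{lem:frozen} to each player of $X'$, with the flow $\nu'$ and $\tau_0=\infty$. This gives $\nu'$-solutions $X''$ with $\|\Lambda_t\|^2\le C\int_0^t\|\epsilon_s\|^2\dd s$ and
\[
|\zeta''_T|\le|\zeta'_T|+C(1\wedge\Lambda_T)\big(1+O(X')+O(\nu')+O(I'')\big).
\]
The pair $(X'',\nu')$ is of the same kind as $(X,\nu)$; denote its quantities by $\epsilon''_t$ and $Z''$. By \eqref{eq:d}, \eqref{eq:osc2}, the bound $\epsilon_T\le2M$ and the Cauchy--Schwarz inequality,
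\begin{gather*}
\|\epsilon''_t\|^2\le C\int_0^t\|\epsilon_s\|^2\dd s,\qquad Z''\le CZ,\qquad\E\av{|\zeta''_T|}\le\E\av{|\zeta_T|}+C\epsilon Z,\\
\E\av{\tn{X''-X}{T}+\tn{\zeta''-\zeta}{T}}\le C\epsilon Z .
\end{gather*}

\emph{Iteration.} After $m$ rounds, $\epsilon^{(m)}\le(C^m/m!)^{1/2}\epsilon$ and $Z^{(m)}\le C^mZ$. If $N=\infty$, a small $\epsilon_0$ therefore ensures $M\epsilon^{(m)}<\delta$ for all $m$. Since $\sum_m\epsilon^{(m)}Z^{(m)}\le C\epsilon Z$, the states and singular controls converge uniformly a.s.\ to some $(\bar X,\bar\zeta)$, and the frozen flows converge uniformly in $d$ to $\bar\mu$. By (A2), the limit satisfies \eqref{eq:sde}--\eqref{eq:con}. Summing the estimates above, and using Fatou's lemma for the fuel, gives the claim.
\end{proof}

\begin{corollary}\label{cor:feas}
The value $V$ is finite.
\end{corollary}

\begin{proof}
Clearly $V\ge-M(T+1)$. For $N=\infty$, Lemmas~\ref{lem:frozen} and~\ref{lem:pop} use the initial law only to start the control of Lemma~\ref{lem:safe}(i). They therefore hold, with the same constants, on every shorter time interval and for every initial state $\xi'$ with $\mg(\Law(\xi'))\ge0$.

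On an interval of length $s$, the constant trajectory $\xi'$ has defect at most $C\sqrt s$ relative to $\nu\equiv\Law(\xi')$. Lemma~\ref{lem:frozen} gives a $\nu$-solution with square integrable fuel and $\epsilon\le C\sqrt s$. For a small fixed $s$, Lemma~\ref{lem:pop} makes it admissible. Start from $\xi+Gz_\circ(\xi)$ and concatenate finitely many such pieces.
\end{proof}

\subsection{Exact penalization and the upper bound}

Lemma~\ref{lem:pop} requires a second moment of the fuel, while the cost controls only the first. The next lemma closes this gap.

\begin{lemma}\label{lem:L1}
Let $A,B\ge1$. Let $\nu$ be a deterministic flow with $O(\nu)\le A$, and let $X$ be a trial trajectory with $\E|\zeta_T|\le A$. There is a $\nu$-solution $\tilde X$ with
\[
J_\nu(\tilde X)+B\,\E\tn{\tilde X-X}{T}\le J_\nu(X)+C_AB\,\E[\Df_T],\qquad\E|\tilde\zeta_T|^2\le C_AB,
\]
where $C_A$ does not depend on $B$.
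\end{lemma}

\begin{proof}
For $B'\ge1$, put $Y_t:=\E[|\zeta_T|\,|\,\F_t]-|\zeta_{t-}|$ and $\tau_0:=\inf\{t;Y_t\ge B'\}$. Since $Y_{t+}\le Y_t$, we have $Y_{\tau_0}\ge B'$ on $\{\tau_0\le T\}$. Let $F$ and $Q'$ be the processes $|\zeta|$ and $Q$ stopped strictly before $\tau_0$, and let $p_0:=\Pb(\tau_0\le T)$. Then
\[
\E[F_T]\le\E|\zeta_T|-B'p_0.
\]
For every stopping time $\tau'\le T$ we have $\E[F_T-F_{\tau'-}|\F_{\tau'}]\le B'$. By \eqref{eq:osc}, also $\E[Q'_T-Q'_{\tau'-}|\F_{\tau'}]\le C_AB'$. Fubini's theorem and optional projection give
\[
\E[F_T^2]\le2\E\int_{[0,T]}(F_T-F_{s-})\dd F_s\le2B'A,\qquad\E\int_0^T\Lambda_s\dd Q'_s\le C_AB'\E[\Lambda_T],
\]
where $\Lambda$, $\tau$ and $\tilde X$ are given by Lemma~\ref{lem:frozen} for this $\tau_0$. As $\Pb(\tau\le T)\le p_0+\E[\Lambda_T]/\rho$, the bounds \eqref{eq:osc}, \eqref{eq:fr1} and \eqref{eq:fr2} yield
\[
J_\nu(\tilde X)+B\,\E\tn{\tilde X-X}{T}\le J_\nu(X)+(C'_AB-B')p_0+C'_A(B+B')\E[\Df_T]
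\]
for some $C_A'\ge1$. Choose $B'=C_A'B$. Finally, $\Lambda<\rho$ before $\tau$, so $|\tilde\zeta_T|\le C_A(1+F_T+O^{\rho/2}(I)+O(\tilde I))$. This gives the second moment bound.
\end{proof}

We can now prove the two main results of this section.

\begin{theorem}[Exact penalization]\label{thm:penalty}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold. For every $A$ there is $K$ such that
\[
\V(\nu)\le J_\nu(X)+K\,\E[\Df_T]+K\sup_td(\Law(X_t),\nu_t)
\]
for all trial trajectories $X$ and all deterministic flows $\nu$ with $\psi(\nu)\ge0$ and $O(\nu)\le A$.
\end{theorem}

\begin{proof}
Since $\V(\nu)\le V+2MT$, we may assume that $J_\nu(X)\le V+2MT$. After enlarging $A$, we then have $\E|\zeta_T|\le A$. Take $\tilde X$ from Lemma~\ref{lem:L1}, and put $\vartheta:=\E\tn{\tilde X-X}{T}$ and $\epsilon_X:=\sup_td(\Law(X_t),\nu_t)$. For $\tilde X$, the quantity $\epsilon$ of Lemma~\ref{lem:pop} is at most $\epsilon_X+2M\vartheta$. Hence
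\[
\V(\nu)\le J_\nu(\tilde X)+C_A\sqrt B\,(\epsilon_X+\vartheta).
\]
This follows from Lemma~\ref{lem:pop} if $\epsilon\le\epsilon_0$, and from $\V(\nu)-J_\nu(\tilde X)\le C$ otherwise. Choose $B$ so large that $C_A\sqrt B\le B-1$. Then
\begin{equation}\label{eq:pen}
\V(\nu)+\vartheta\le J_\nu(X)+C_AB\,\E[\Df_T]+B\epsilon_X,
\end{equation}
which proves the theorem.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold. Then $V_N\le V+CN^{-1/2}$ for all $N\ge1$. In particular, every $N$-player problem is feasible.
\end{theorem}

\begin{proof}
Take an admissible mean-field $X$ with $J(X)\le V+N^{-1/2}$, and let $\nu$ be its flow. By \eqref{eq:osc2}, $O(\nu)\le C$. In the preceding proof we now have $\Df_T=\epsilon_X=0$. So \eqref{eq:pen} and Lemma~\ref{lem:L1} give $\vartheta\le N^{-1/2}$, $J_\nu(\tilde X)\le V+N^{-1/2}$ and $\E|\tilde\zeta_T|^2\le C$. Let $\mu$ be the empirical flow of $N$ independent copies of $\tilde X$.

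By It\^o's formula, $h_l(\tilde X)$ is the sum of a martingale with $L^2$ norm at most $Ca_l$ and the difference of two nonnegative nondecreasing processes bounded by $Ca_l(1+|\tilde\zeta_T|)$. For i.i.d.\ copies $F^i$ of a nonnegative nondecreasing c\`adl\`ag process,
\[
\E\sup_t\Big|\frac1N\sum_{i=1}^NF_t^i-\E[F_t]\Big|^2\le\frac CN\E[F_T^2].
\]
This is the maximal inequality for VC-subgraph classes \cite[Theorems 2.6.7 and 2.14.1]{VW}, which applies because the subgraphs of the variables $F_t$ are nested. We use Doob's inequality for the martingale part and sum over $l$. Together with $\vartheta\le N^{-1/2}$, this gives $\|\sup_td(\mu_t,\nu_t)\|\le CN^{-1/2}$. Lemma~\ref{lem:pop} finishes the proof.
\end{proof}

\section{The Sharp Rate by Lagrange Multipliers and Chaining}\label{sec:lower}

Fix $N<\infty$ and an integer $L\ge N^3$, which will tend to infinity. Put $t_j=jT/L$, $\Delta_j=T/L$ for $j<L$, and $\Delta_L=0$. For a sequence $(q_j)_{0\le j\le L}$ in $\ell^1$, write $\Var(q):=\sum_{j=0}^L\|q_j-q_{j-1}\|_1$ with $q_{-1}=0$. The constants $K$, $A_1$ and $C_1$ below are fixed in Section~\ref{sec:mult} and depend only on the data.

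\subsection{A single-player problem}

A discrete control consists of a filtration, Brownian increments $\Delta W_j$ of variance $\Delta_j$, and adapted actions $(z_j,\beta_j,\Sigma_j,u_j)$. Here $z_j\in\R^k_+$ is integrable, $|\beta_j|,|\Sigma_j|\le M$ and $u_j\in U$. The state evolves by
\[
x_j^+=x_j+Gz_j,\qquad x_{j+1}=x_j^++\beta_j\Delta_j+\Sigma_j\Delta W_j,\qquad j\le L.
\]
Let $\E_j$ denote conditional expectation at step $j$, and define
\[
\gamma_j:=\E_j[h(x_{j+1})]-h(x_j),\quad I_j:=\sum_{s<j}(\beta_s\Delta_s+\Sigma_s\Delta W_s),\quad m_j:=h(x_j)-\mu_\circ(h)-\sum_{s<j}\gamma_s .
\]
The vector $\gamma_j$ is a deterministic function of $x_j$ and the action. By Taylor's formula,
\begin{equation}\label{eq:gamma}
|\gamma_j^l|\le Ca_l(\Delta_j+|z_j|).
\end{equation}

An \emph{environment} is a deterministic sequence $(\nu_j,q_j)$ in $\Pc\times\ell^1$ with $\Var(q)\le6K$, together with a tolerance $\eta\ge0$. It defines
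\begin{gather*}
c_j:=|z_j|+f(x_j^+,\nu_j,u_j)\Delta_j+q_j\cdot\gamma_j,\\
e_j:=(\phi^-(x_j^+,\nu_j)-\eta)^+,\qquad\bar e_j:=\big(|(\beta_j,\Sigma_j)-(b,\sigma)(x_j^+,\nu_j,u_j)|-\eta\big)^+ .
\end{gather*}
An action is \emph{tolerated} if $e_j=\bar e_j=0$. The value function is $w_{L+1}:=g(\cdot,\nu_L)$ and
\begin{equation}\label{eq:w}
w_j(x):=\inf\E\Big[\sum_{s\ge j}c_s+g(x_{L+1},\nu_L)+K\Big(1\wedge\max_{s\ge j}e_s\Big)+K\Big(\sum_{s\ge j}\bar e_s^2\Delta_s\Big)^{1/2}\Big],
\end{equation}
where the infimum runs over discrete controls started from $x_j=x$. Summation by parts gives
\begin{equation}\label{eq:abel}
\E\sum_{s\ge j}q_s\cdot\gamma_s=\E\Big[q_L\cdot h(x_{L+1})-q_j\cdot h(x_j)-\sum_{s=j+1}^L(q_s-q_{s-1})\cdot h(x_s)\Big].
\end{equation}
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:w}
\begin{itemize}
\item[\rm(i)] The functions $w_j$ are bounded by $C$ and $C$-Lipschitz.
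\item[\rm(ii)] For two environments,
\[\|w_j-w_j'\|_\infty\le C\max_s\Big(d(\nu_s,\nu_s')+\sum_la_l|q^l_s-q'^{\,l}_s|\Big)+C|\eta-\eta'|.\]
\item[\rm(iii)] If the action at step $j$ is tolerated, then $w_j(x_j)\le c_j+\E_j[w_{j+1}(x_{j+1})]$.
\item[\rm(iv)] Along any realization in which the actions at steps $j,\dots,j'-1$ are tolerated,
\[
w_j(x_j)\le\sum_{s=j}^{j'-1}c_s+w_{j'}(x_{j'})+C\Big(\sum_{s=j}^{j'-1}\Delta_s\Big)^{1/2}+C\max_{j\le s\le j'}\big(|I_s-I_j|+\|m_s-m_j\|_\infty\big).
\]
\end{itemize}
\end{lemma}

A \emph{scale} is a number $\eps\in\{1,\frac12,\frac14,\dots\}$ with $\eps\ge N^{-1/2}$. An \emph{$\eps$-code} is a sequence $(\hat y_j,\hat q_j)_{j\le L}$ in $(\eps\mathbb Z)^{1/\eps}\times(\eps\mathbb Z)^{1/\eps}$ with $\Var(\hat y)\le3A_1$ and $\Var(\hat q)\le6K$; the remaining coordinates are zero. For each lattice point $\hat y$, fix a measure $\iota(\hat y)$ that minimizes $\max_{l\le1/\eps}|\mu(h_l)-\hat y^l|$ over $\mu\in\Pc$ up to $\eps$. A code defines the environment $(\iota(\hat y_j),\hat q_j)$ with tolerance $C_1\eps$.

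Split $[0,T]$ into $\eps^{-6}$ equal intervals, closed on the left and, except for the last, open on the right. The indices $j$ with $t_j$ in one such interval form an \emph{$\eps$-block}. Its duration $\sum\Delta_j$ is at most $2T\eps^6$. The \emph{type} of a code records, for each block, the ordered list of values that the code takes there, with consecutive repetitions deleted.

A code consists of at most $C/\eps$ unit moves in the lattice. Its type is determined if we list the coordinate, sign and block of each move, and mark whether the move occurs at the first index of its block and whether it is simultaneous with the preceding move. Hence, uniformly in $L$,
\begin{equation}\label{eq:entropy}
\log\#\{\text{types at scale }\eps\}\le C\eps^{-1}\log(2/\eps).
\end{equation}
Two codes of the same type can be far apart in the uniform norm. Their value functions are nevertheless close.

\begin{lemma}\label{lem:type}
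Let $w,w^*$ be the value functions of two $\eps$-codes of the same type. Then $\|w_j-w_j^*\|_\infty\le C\eps^2$ if $j=L+1$, if $j$ is the first index of a block, or if $j$ lies in a block on which the codes are constant.
\end{lemma}

\begin{proof}
Take a control for the first code, started from $(j,x)$. Consider the blocks from $j$ on where the codes are not constant. There are at most $C/\eps$ of them, and at all other indices the codes agree. In each such block, the maximal stretches of constancy $J_1<\dots<J_p$ of the first code correspond to stretches $J_1^*<\dots<J_p^*$ of the second, with the same values.

We build a control for the second code. Outside these blocks we keep the old actions and increments. At the first index of each such block we reveal the old information up to its last index, and we use fresh independent Brownian increments inside the block. There we set $\beta=\Sigma=0$ and make one jump $\sum_{s\in J_a}z_s$ at the first index of each $J_a^*$. This is a discrete control with the same fuel.

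Let $\Xi$ be the sum over these blocks of the oscillation of the old process $I$. Then $\E[\Xi]\le C\eps^{-1}\eps^3=C\eps^2$. The new and old states differ by at most $\Xi$ outside these blocks, at $L+1$, and at the first indices of corresponding stretches. Throughout $J_a^*$, the new $x^+$ is within $\Xi$ of the old $x^+$ at the last index of $J_a$.

Thus $1\wedge\max e_s$ and the terminal cost increase by at most $C\Xi$. By \eqref{eq:abel}, the expected $q$-term changes by at most $C\E[\Xi]$. The blocks have total duration at most $C\eps^5$, so the terms with $f$ and $\bar e$ increase by at most $C(\Xi+\eps^{5/2})$. Therefore $w_j^*(x)\le w_j(x)+C\eps^2$. Exchanging the codes completes the proof.
\end{proof}

\subsection{A multiplier for each realization}\label{sec:mult}

Fix an admissible $N$-player population $X$ with empirical flow $\mu$. Choose $\F_{t_j}$-measurable $u^i_j\in U$ whose step interpolation converges to $\alpha^i$ in measure as $L\to\infty$. Define a discrete control for each player, driven by the increments of $W^i$, by
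\[
x_0^i=\xi^i,\qquad z^i_j=\zeta^i_{t_j}-\zeta^i_{t_{j-1}},\qquad(\beta^i_j,\Sigma^i_j)=(b,\sigma)(X^i_{t_j},\nu_j,u^i_j),\qquad\nu_j:=\mu_{t_j},
\]
with $z^i_0=\zeta^i_0$. We also write $\nu$ for the right-continuous step flow through the $\nu_j$. Set
\[
\Jc:=\Av{\sum_j\big(|z_j|+f(x_j^+,\nu_j,u_j)\Delta_j\big)+g(x_{L+1},\nu_L)}.
\]
By dominated convergence and the BDG inequality, as $L\to\infty$,
\[
\omega_L:=\max_{i,j}\big(|x_j^{i,+}-X^i_{t_j}|+|x^i_{j+1}-x_j^{i,+}|\big)\to0\quad\text{in }L^2 .
\]
Moreover $\E[\Jc]\to J(X)$. Also $\E[\V(\nu)]\to\E[\V(\mu)]$, because $\V$ is $1$-Lipschitz for $\int_0^Td\,\dd t$. Our aim is to prove, for all large $L$, that
\begin{equation}\label{eq:goal}
\E\big[(\V(\nu)-\Jc)^+\big]\le CN^{-1/2}.
\end{equation}

Define
\[
\eps_*:=N^{-1/2}+\omega_L+\max_j\|\av{m_j}\|_\infty,\qquad H^i:=1+\max_{j<j'\le L}\frac{|I^i_{j'}-I^i_j|+\|m^i_{j'}-m^i_j\|_\infty}{(t_{j'}-t_j)^{1/3}}.
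\]
Note that $I_{L+1}=I_L$ and $m_{L+1}=m_L$. The martingales $m^i$ are centered and orthogonal. We apply Doob's inequality and Kolmogorov's criterion to each coordinate and sum using (A1). For large $L$, this gives
\begin{equation}\label{eq:moments}
\E[\eps_*^2]\le C/N,\qquad\E[\av H^2]\le C.
\end{equation}
The sequence $y_j:=\mu_\circ(h)+\sum_{s\le j}\av{\gamma_s}=\av{h(x_{j+1})-m_{j+1}}$ satisfies
\begin{equation}\label{eq:y}
\|y_j-\nu_j(h)\|_\infty\le M\eps_* .
\end{equation}

Let $\Omega_*:=\{\Jc\le\V(\nu),\ \eps_*\le\rho/(4M)\}$. Since $\V(\nu)-\Jc\le C$, we have $(\V(\nu)-\Jc)^+\le C\eps_*$ outside $\Omega_*$. On $\Omega_*$ we have $\av{\sum_j|z_j|}\le C$, so \eqref{eq:gamma} gives $\Var(y)\le A_1$ for a constant $A_1$. By \eqref{eq:y}, $O(\nu)\le2A_1/\rho$ there. Let $K$ be the constant of Theorem~\ref{thm:penalty} for $A=2A_1/\rho$.

\begin{lemma}\label{lem:mult}
For each outcome in $\Omega_*$ there is a sequence $q$ with $\Var(q)\le2K$ such that the value function of the environment $(\nu,q)$ with tolerance $0$ satisfies
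\[
\V(\nu)\le\mu_\circ(w_0)-\sum_jq_j\cdot\av{\gamma_j}+C\eps_* .
\]
\end{lemma}

\begin{proof}
Freeze the outcome, so that $\nu$ and $\av{\gamma_j}$ are deterministic. Consider any single-player discrete control started from the law $\mu_\circ$, and mark its quantities by a prime. Let $F'$ be the expectation in \eqref{eq:w} with $j=0$, $q=0$ and $\eta=0$.

Inserting independent Brownian bridges turns this control into a trial trajectory. Its largest oscillation within a grid cell has expectation at most $CL^{-1/4}\le C\eps_*$. Theorem~\ref{thm:penalty}, \eqref{eq:y} and $a_l\le M/l$ therefore give
\[
\V(\nu)\le F'+K\max_{j\le L,\ l\le N}\Big|\sum_{s\le j}\big(\E[\gamma_s'^{\,l}]-\av{\gamma^l_s}\big)\Big|+C\eps_* .
\]
The attainable vectors $(F',(\E[\gamma_s'^{\,l}])_{s\le L,l\le N})$ form a convex set, since two controls can be mixed by an initial coin toss. By the minimax theorem there are numbers $p_j^l$, $l\le N$, with $\sum_{j,l}|p_j^l|\le K$ such that, for all controls,
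\[
\V(\nu)\le F'+\sum_sq_s\cdot\big(\E[\gamma_s']-\av{\gamma_s}\big)+C\eps_*,\qquad q_s:=\sum_{j\ge s}p_j .
\]
Pasting controls as in the proof of Lemma~\ref{lem:w}(iii), we see that the infimum of $F'+\sum_sq_s\cdot\E[\gamma_s']$ is at most $\mu_\circ(w_0)$.
\end{proof}

No measurability of $q$ in the outcome will be needed. For each scale $\eps\ge\eps_*$, round the first $1/\eps$ coordinates of $y$ and $q$ as follows. Start from $0$. Keep the current rounded value while its error is at most $\eps$, and otherwise move to a nearest point of $\eps\mathbb Z$. Between two moves the original coordinate changes by at least $\eps/2$, so the variation is at most tripled. We call the result the \emph{realized $\eps$-code}. By \eqref{eq:y} and $a_l\le M/l$,
\begin{equation}\label{eq:round}
d(\iota(\hat y_j),\nu_j)\le5M\eps,\qquad\sum_la_l|\hat q_j^l-q_j^l|\le C\eps .
\end{equation}
Since $X$ is admissible and $\omega_L\le\eps$, we can fix $C_1$, depending only on $M$, so that this code tolerates every action of every player. Let $c_j$ and $w$ now denote its costs and its value function. Lemma~\ref{lem:mult}, Lemma~\ref{lem:w}(ii), \eqref{eq:gamma} and \eqref{eq:round} give, on $\Omega_*$,
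\begin{equation}\label{eq:dual}
\Av{\sum_jc_j+w_{L+1}(x_{L+1})}-\mu_\circ(w_0)\le\Jc-\V(\nu)+C\eps .
\end{equation}

\subsection{Convergence of the values and of the flows}

\begin{lemma}\label{lem:chain}
The estimate \eqref{eq:goal} holds.
\end{lemma}

\begin{proof}
Since $\V(\nu)-\Jc\le C$, we may assume that $N$ is large.

\emph{Step 1: martingales indexed by types.} For each type fix one deterministic code of that type, with value function $w^*$. Put
\[
D^i_j:=w^*_{j+1}(x^i_{j+1})-\E_j[w^*_{j+1}(x^i_{j+1})],\qquad\Mc:=\av{w_0^*(\xi)}-\mu_\circ(w_0^*)+\Av{\sum_jD_j}.
\]
Given $\F_{t_j}$, the $D_j^i$ are centered $C$-Lipschitz functions of the independent increments $\Delta W^i_j$.

Consider a pair of types at scales $\eps$ and $\eps/2$, and mark the objects of the second by a prime. Call an $\eps$-block \emph{busy} if one of the two codes is not constant on it. This depends only on the types, and at most $C/\eps$ blocks are busy. Call all other indices \emph{quiet}. A \emph{stage} is a busy block or a single quiet index. The \emph{boundaries} are the first indices of the stages and $L+1$. At every boundary, Lemma~\ref{lem:type} applies at both scales.

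Call the pair \emph{linked} if $\|w^*_j-w^{*\prime}_j\|_\infty\le C_2\eps$ at all boundaries. By \eqref{eq:round} and Lemmas~\ref{lem:w}(ii) and~\ref{lem:type}, we can fix $C_2$ so that the types of two consecutive realized codes are always linked. For a linked pair, set
\begin{gather*}
S_j:=w^*_j(x_j)-w^{*\prime}_j(x_j),\qquad\hat D_j:=D_j-D_j',\\
\Bc:=\Av{\sum_{\rm busy}D_j},\qquad\Bc':=\Av{\sum_{\rm busy}D'_j},\qquad\Bc_0:=\av{S_0}-\E\av{S_0}.
\end{gather*}
At quiet indices, $|S_j|\le C_2\eps$ and $|\hat D_j|\le2C_2\eps$. Put
\[
s_\eps:=\Big(\frac{\log(2/\eps)}{\eps N}\Big)^{1/2},\qquad\kappa_\eps:=\frac{s_\eps}{\sqrt{\eps(\eps+s_\eps)}}.
\]
With maxima over linked pairs (and $\max\varnothing=0$), define
\begin{align*}
Z_\eps&:=\max\Big\{|\Mc|+|\Mc'|+\frac1\eps\Big(|\Bc|+|\Bc'|+|\Bc_0|+\Big|\Av{\sum_{\rm quiet}S_j\hat D_j}\Big|\Big)\Big\},\\
Y_\eps&:=\max\Big(\Big|\Av{\sum_{\rm quiet}\hat D_j}\Big|-\kappa_\eps\Av{\sum_{\rm quiet}\hat D_j^2}\Big)^+ .
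\end{align*}

The busy blocks have total duration at most $C\eps^5$. By Gaussian concentration and Hoeffding's lemma, each of the six variables in $Z_\eps$, including the factor $1/\eps$ where present, is sub-Gaussian with variance proxy $C/N$.

For large $N$, we have $\kappa_\eps|\hat D_j|\le2C_2s_\eps\le1/2$ at quiet indices, uniformly in the scale. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, conditional independence gives
\[
\E\exp\Big(\pm N\kappa_\eps\Av{\sum_{\rm quiet}\hat D_j}-N\kappa_\eps^2\Av{\sum_{\rm quiet}\hat D_j^2}\Big)\le1 .
\]
With \eqref{eq:entropy}, these two facts yield
\begin{equation}\label{eq:ZY}
\E[Z_\eps]\le Cs_\eps,\qquad\E[Y_\eps]\le Cs_\eps^2/\kappa_\eps .
\end{equation}

\emph{Step 2: the players are nearly optimal for the realized codes.} Fix an outcome in $\Omega_*$ and a scale $\eps\ge2\eps_*$. Take the pair of realized types at scales $\eps$ and $\eps/2$. For each player and each stage $\pi=\{j,\dots,j'-1\}$, define
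\[
R_\pi:=w^*_{j'}(x_{j'})-w^*_j(x_j)+\sum_{s\in\pi}c_s-D_\pi .
\]
Here $c_s$ belongs to the realized code, $D_\pi=D_j$ for a quiet stage, and $D_\pi=0$ for a busy one.

At a quiet index the realized code agrees with the representative of its type, so $R_\pi\ge0$ by Lemma~\ref{lem:w}(iii). On a busy stage, apply Lemma~\ref{lem:w}(iv) to the realized code, and then Lemma~\ref{lem:type} at both ends. This gives $R^i_\pi\ge-C\eps^2H^i$. Consequently
\[
\Av{\sum_\pi|R_\pi|}\le\Av{\sum_\pi R_\pi}+C\eps\av H .
\]
The sum on the right telescopes. By \eqref{eq:dual} and Lemma~\ref{lem:type}, its average is at most $\Jc-\V(\nu)+C\eps-\Mc+\Bc$. Therefore
\begin{equation}\label{eq:regret}
\V(\nu)-\Jc+\Av{\sum_\pi|R_\pi|}\le C\eps\av H+|\Mc|+\eps Z_\eps .
\end{equation}
The same argument applies to the primed quantities. As $\V(\nu)\ge\Jc$ on $\Omega_*$,
\begin{equation}\label{eq:regret2}
\Av{\sum_\pi(|R_\pi|+|R'_\pi|)}\le C(\eps\av H+Z_\eps).
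\end{equation}

\emph{Step 3: an energy estimate.} We argue as in the stability estimate for reflected BSDEs \cite{EKPPQ}. The increment of $S$ over a stage is
\[
\Delta_\pi S=\hat D_\pi+r_\pi,\qquad\hat D_\pi:=D_\pi-D'_\pi,\qquad r_\pi:=R_\pi-R'_\pi-\sum_{s\in\pi}(c_s-c_s').
\]
By \eqref{eq:gamma} and \eqref{eq:round}, $\av{\sum_s|c_s-c'_s|}\le C\eps$. Since $|\Delta_\pi S|+|\hat D_\pi|\le C\eps$,
\[
\hat D_\pi^2=(\Delta_\pi S)^2-r_\pi(\Delta_\pi S+\hat D_\pi)\le(\Delta_\pi S)^2+C\eps|r_\pi| .
\]
Write $S_\pi$ for the value of $S$ at the first index of $\pi$. Then
\[
\sum_\pi(\Delta_\pi S)^2=S_{L+1}^2-S_0^2-2\sum_\pi S_\pi(\hat D_\pi+r_\pi).
\]
Averaging over the players and using \eqref{eq:regret2}, we obtain
\[
\Av{\sum_{\rm quiet}\hat D_j^2}\le C\eps(\eps\av H+Z_\eps).
\]
Because $\Mc-\Mc'=\Bc_0+\Bc-\Bc'+\av{\sum_{\rm quiet}\hat D_j}$, it follows that
\begin{equation}\label{eq:link}
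|\Mc-\Mc'|\le\eps Z_\eps+Y_\eps+C\kappa_\eps\eps(\eps\av H+Z_\eps)=:\Theta_\eps .
\end{equation}

\emph{Step 4: summation over scales.} Use \eqref{eq:regret} at the scale in $[2\eps_*,4\eps_*)$. Bound its $|\Mc|$ by telescoping from scale $1$ with \eqref{eq:link}. Together with the bound outside $\Omega_*$, this gives almost surely
\[
(\V(\nu)-\Jc)^+\le C\eps_*\av H+Z_1+\sum_\eps\Theta_\eps ,
\]
where the sum runs over all scales $\eps\ge2N^{-1/2}$. The right side does not involve the multiplier. By \eqref{eq:moments} and \eqref{eq:ZY}, the first two terms have expectation at most $CN^{-1/2}$, and
\[
\E[\Theta_\eps]\le Cs_\eps\sqrt{\eps(\eps+s_\eps)}\le C\Big(\frac{\eps\log(2/\eps)}{N}\Big)^{1/2}+C\frac{(\log(2/\eps))^{3/4}}{\eps^{1/4}N^{3/4}} .
\]
The sum over scales is at most $CN^{-1/2}+CN^{-5/8}\log N\le CN^{-1/2}$.
\end{proof}

We arrive at the main result of the paper.

\begin{theorem}[Sharp mean-field limit]\label{thm:main}
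Let Assumptions~\ref{ass1} and~\ref{ass2} hold. Then $V$ and all $V_N$ are finite, and there is $C$ such that, for every $N\ge1$,
\[
|V_N-V|\le CN^{-1/2}.
\]
Moreover, every admissible $N$-player population $X$, with empirical flow $\mu$, satisfies
\[
\E\Big[\inf_{\bar X}\Big\{J(\bar X)-V+\int_0^Td(\Law(\bar X_t),\mu_t)\dd t\Big\}\Big]\le J(X)-V_N+CN^{-1/2},
\]
where the infimum runs over the admissible mean-field controls.
\end{theorem}

\begin{proof}
Letting $L\to\infty$ in \eqref{eq:goal} gives $\E[\V(\mu)]\le J(X)+CN^{-1/2}$. Since $\V\ge V$, we get $V\le V_N+CN^{-1/2}$. All the claims now follow from Corollary~\ref{cor:feas} and Theorem~\ref{thm:upper}.
\end{proof}

The second assertion is a quantitative form of propagation of chaos that does not require a unique optimizer. We next add constraints on the regular control.

\begin{corollary}\label{cor:mixed}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, and let $b,\sigma,f$ also be Lipschitz in $u$. Impose on every player the further constraint $\chi(X_t,\mu_t,\alpha_t)\ge0$, $\dd t\otimes\dd\Pb$-a.e. Suppose that there are continuous retractions $\Pi(x,\mu,\cdot)$ of $U$ onto $\{u\in U;\chi(x,\mu,u)\ge0\}$ that are Lipschitz in $(x,\mu)$, uniformly in $u$. Then the conclusions of Theorem~\ref{thm:main} hold.
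\end{corollary}

\begin{proof}
Replace $u$ by $\Pi(x,\mu,u)$ in $b,\sigma,f$ and drop the new constraint. The resulting problems have the same state processes and costs, and they satisfy both assumptions.
\end{proof}

\section{Sharpness and an Application}\label{sec:ex}

In the following examples $h$ is a single function. Unless stated otherwise, $f=g=0$ and $\phi=\psi=1$.

\begin{example}[The rate is attained]
Let $X_t=(W_t,\zeta_t)\in\R^2$ and $h(x)=\sin x_1$. With $\phi(x,\mu)=x_2-\mu(h)$, the assumptions hold for $v^0=v^1=(0,3)$, $\delta=1/2$ and $z_\circ=0$. Since $\E[\sin W_t]=0$, we have $V=0$. On the other hand,
\[
V_N\ge\E\Big[\Big(\frac1N\sum_{i=1}^N\sin W_T^i\Big)^+\Big]\ge c_0N^{-1/2}
\]
for some $c_0>0$, by the central limit theorem. If instead $\phi=1$ and $g=-|\mu(h)|$, then $V=0$ and $V_N\le-c_0N^{-1/2}$.
\end{example}

\begin{example}[(B2) cannot be dropped]
Let $X_t=W_t+\zeta_t\in\R$, $h=\tanh$ and $\psi(\mu)=\frac12-\mu(h)$. All conditions except (B2) hold. The control $\zeta=0$ is admissible in the MFC problem, with margin $1/2$ at all times. For each $N$, however, with positive probability all $W_T^i$ exceed $1$, and then $\psi(\mu_T)<0$ under every control. Thus $V=0$ and $V_N=+\infty$ for all $N$.
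\end{example}

\begin{example}[(B1) cannot be dropped]
Let $X_t=(\xi_1,\zeta^+_t-\zeta^-_t)$, where $\xi_1\in[0,1]$ and $\Pb(\xi_1>1-t)=t^p$ for some $p>2$. Let $h\in C_b^2$ depend only on $x_2$ and equal $x_2$ for $|x_2|\le3$. Put
\[
\phi(x,\mu)=\min\{\mu(h)-(x_1\wedge1),\ 2-|x_2|\}.
\]
Moving every second coordinate to $3/2$ gives margin $1/2$, so (B3) holds. By concavity, (B2) holds with $v^1=(0,12-8h(x))$ and $\delta=1/8$. Here $V=1$ and $V_N=\E[\max_i\xi_1^i]$. Hence $V-V_N=\int_0^1(1-t^p)^N\dd t$, which is of order $N^{-1/p}$.
\end{example}

We finish with the interbank model of \cite{BWY}. The reserves follow
\[
\dd X_t=a(\E[X_t]-X_t)\dd t+\sigma\dd W_t+\dd\zeta_t^+-\dd\zeta_t^-,\qquad|X_t-\kappa\E[X_t]|\le R,
\]
where $a,\sigma,R>0$, $\kappa\in(0,1)$, and $\mu_\circ$ has bounded support. The running cost is a multiple of $(X_t-\E[X_t])^2$, and both interventions have a positive price. The constraint forces $|X_t|\le R/(1-\kappa)$. A nondecreasing control alone cannot keep the state in this interval, so we allow both borrowing and lending.

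Choose a $1$-Lipschitz $h\in C_b^2(\R)$ with $h(x)=x$ for $|x|\le1+(R+1)/(1-\kappa)$. Replace the mean by $\mu(h)$ everywhere, and replace $x$ by $h(x)$ in the drift and the cost. This changes neither the MFC problem nor the $N$-player problems, and Assumption~\ref{ass1} holds with $\phi=R-|x-\kappa\mu(h)|$. Take
\[
v^0=-\frac4Rh(x-\kappa\mu(h)),\qquad v^1=-\frac4Rh(x),\qquad\delta=\frac R4\wedge\frac12 .
\]
In both (B1) and (B2), the push multiplies $x-\kappa\mu(h)$ by $1-4\lambda/R$, up to an error of at most $2\lambda\delta$. The new value of $\phi$ is therefore at least $(1-4\lambda/R)\phi+3\lambda$, as required. Condition (B3) holds by moving every bank to $0$. By Theorem~\ref{thm:main}, the system of $N$ banks can respect the constraint at all times, and its optimal cost is within $CN^{-1/2}$ of the MFC value.

\begin{remark}
Our setting is narrower than that of \cite{BWY} in several respects: the data are autonomous, $b,\sigma,f,g$ are bounded, and the dependence on the measure is smooth in the sense of Assumption~\ref{ass1} rather than merely Wasserstein-Lipschitz. The argument also bypasses the adjoint equations. It does not decide whether the multipliers of the $N$-player maximum principle converge.
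\end{remark}

\section*{Appendix: Proofs of Auxiliary Results}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
(i) Suppose that $\phi(x,\mu')\ge0$, and let $\mu''\in\Pc$. Fix an integer $p\ge2M^2/\delta$. For $0\le j\le p$ put
\[
\mu^j=(1-j/p)\mu'+(j/p)\mu'',\qquad x^0=x,\qquad x^{j+1}=x^j+\delta v^0(x^j,\mu^j).
\]
We have $Md(\mu^j,\mu^{j+1})\le\delta$. By (B1) and induction, $\phi(x^{j+1},\mu^j)\ge\delta$ for all $j\le p$. So one jump of bounded fuel, measurable in $(x,\mu',\mu'')$, leads to a point where $\phi(\cdot,\mu'')\ge\delta$.

Make this jump at $\tau$ with $\mu''=\nu_\tau$. Then run the frozen dynamics without singular control until the state or $\nu$ has moved by $\rho$. Before that time, $\phi\ge\delta-2M\rho\ge0$. At that time the state is still feasible for the measure used at the preceding jump, so we can repeat the procedure. The jump times do not accumulate, because $\nu$ is c\`adl\`ag and the coefficients are bounded. Their number is at most $1+O(\nu)+O_{[\tau,T]}(\tilde I)$.

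(ii) Push every player by $\delta v^1(X^i,\mu)$. By (B2), the margin becomes at least $\delta$. Run the $N$-player dynamics without singular control until some player has moved by $\rho$. Up to and including that time, the margin is at least $\delta-2M^2\rho\ge0$, so we can repeat. By the BDG inequality, the conditional probability that the next push occurs within time $s\le1$ is at most $CNs^2$. This is at most $1/2$ when $s$ is a small multiple of $N^{-1/2}$. By comparison with a negative binomial variable, the number of pushes has conditional second moment at most $CN$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
By \eqref{eq:abel}, all terms in \eqref{eq:w} other than the fuel have expectation bounded by $C$. Thus $|w_j|\le C$, and the infimum may be restricted to controls with expected fuel at most $C$. If we change $x$ to $x'$ and keep the actions, the path is translated. By \eqref{eq:abel}, the expected cost changes by at most $C|x-x'|$. This proves (i). Keeping the actions and using \eqref{eq:gamma} proves (ii).

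For (iii), partition $\R^n$ into countably many Borel sets of small diameter. In each set choose one point and a nearly optimal control from that point at step $j+1$. Realize these controls independently on a product space. Take the given action at step $j$, and then follow the control of the set that contains $x_{j+1}$. Step $j$ adds nothing to the penalties. The claim follows from the Lipschitz bound above as the diameters and the optimality errors tend to zero.

For (iv), let $\omega$ denote the maximum in the statement. Use the realized $z_s,u_s$ as deterministic actions on $\{j,\dots,j'-1\}$, with $\beta_s=\Sigma_s=0$, and continue nearly optimally from step $j'$. The new states $x'_s=x_s-(I_s-I_j)$ are within $\omega$ of the old ones. So on these steps the new control has $e_s\le M\omega$ and $\bar e_s\le4M$. Moreover,
\[
\gamma_s-\gamma_s'=k_{s+1}-k_s,\qquad k_s:=h(x_s)-h(x'_s)-(m_s-m_j),\qquad\|k_s\|_\infty\le C\omega .
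\]
By summation by parts, the $q$-terms differ by at most $C\omega$. The $f$-terms differ by at most $2M\sum_s\Delta_s$. Both penalties are subadditive in time and $w_{j'}$ is Lipschitz, so (iv) follows.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{AM} D. Adelman and A. J. Mersereau. Relaxations of weakly coupled stochastic dynamic programs. \emph{Oper. Res.} 56, 2008.
\bibitem{ACF} A. Amato, F. Cannerozzi and G. Ferrari. On mean-field singular stochastic control problems. arXiv:2607.26808.
\bibitem{BWY} L. Bo, J. Wang and X. Yu. Constrained mean-field control with singular controls: Existence, stochastic maximum principle and constrained FBSDE. arXiv:2501.12731.
\bibitem{CGL} H. Cao, X. Guo and J. S. Lee. Approximation of $N$-player stochastic games with singular controls by mean field games. arXiv:2202.06835.
\bibitem{CDJS} P. Cardaliaguet, S. Daudin, J. Jackson and P. E. Souganidis. An algebraic convergence rate for the optimal control of McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.} 61, 2023.
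\bibitem{CDJM} A. Cecchin, S. Daudin, J. Jackson and M. Martini. Quantitative convergence for mean field control with common noise and degenerate idiosyncratic noise. arXiv:2409.14053.
\bibitem{Daudin} S. Daudin. Mean-field limit for stochastic control problems under state constraint. Preprint, 2023.
\bibitem{DDJ} S. Daudin, F. Delarue and J. Jackson. On the optimal rate for the convergence problem in mean field control. \emph{J. Funct. Anal.} 287, 2024.
\bibitem{DH} R. Denkert and U. Horst. Mean-field control problems with multi-dimensional singular controls. arXiv:2308.04378.
\bibitem{DPT} M. F. Djete, D. Possama\"i and X. Tan. McKean--Vlasov optimal control: limit theory and equivalence between different formulations. \emph{Math. Oper. Res.} 47, 2022.
\bibitem{Dudley} R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.} 1, 1967.
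\bibitem{EKPPQ} N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng and M. C. Quenez. Reflected solutions of backward SDE's, and related obstacle problems for PDE's. \emph{Ann. Probab.} 25, 1997.
\bibitem{FR} H. Frankowska and F. Rampazzo. Filippov's and Filippov--Wa\.zewski's theorems on closed domains. \emph{J. Differential Equations} 161, 2000.
\bibitem{GPW} M. Germain, H. Pham and X. Warin. A level-set approach to the control of state-constrained McKean--Vlasov equations: application to renewable energy storage and portfolio selection. arXiv:2112.11059.
\bibitem{Graves} L. M. Graves. Some mapping theorems. \emph{Duke Math. J.} 17, 1950.
\bibitem{Lacker} D. Lacker. Limit theory for controlled McKean--Vlasov dynamics. \emph{SIAM J. Control Optim.} 55, 2017.
\bibitem{LT} M. Lauri\`ere and M. Talbi. Convergence rates for path-dependent mean field control: from discrete to continuous time. arXiv:2612.27279.
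\bibitem{Munoz} S. Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062.
\bibitem{RS} A. Rakhlin and K. Sridharan. Online non-parametric regression. \emph{Conference on Learning Theory}, 2014.
\bibitem{Rogers} L. C. G. Rogers. Pathwise stochastic optimal control. \emph{SIAM J. Control Optim.} 46, 2007.
\bibitem{Soner} H. M. Soner. Optimal control with state-space constraint I. \emph{SIAM J. Control Optim.} 24, 1986.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}}

\end{document}
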